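# On Complexity and Approximability of Strong-Weak Bilevel Linear Programs When Other Cooperation Levels Are Easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the α-strong-weak model of a bilevel linear program (BLP), the follower breaks ties in favor of the leader with probability α and against the leader otherwise. Lagos and Prokopyev proved that this model is strongly NP-hard for each fixed $\alpha\in(0,1)$, even if an optimal optimistic solution and an optimal pessimistic solution are supplied. We strengthen this theorem in two ways. First, for any rational $0\le\beta_1<\beta_2\le1$, we construct a class of BLPs that is strongly NP-hard at every cooperation level in $(\beta_1,\beta_2)$ and polynomially solvable at every other rational level. The polynomial algorithm still applies if the leader's objective is replaced by any linear function and the leader's variables are given arbitrary bounds. For the interval $(0,1)$, the follower's objective may be replaced as well. Second, for nonnegative leader's costs and rational $\beta_1<\alpha<\beta_2$, we determine the best constant approximation ratio achievable in polynomial time at level α, assuming P ≠ NP, when optimal solutions at levels $\beta_1$ and $\beta_2$ are supplied. Given the optimistic and pessimistic solutions, this ratio is $1/(1-\alpha)$.

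**Keywords:** bilevel linear programs, strong-weak approach, computational complexity, hardness of approximation

## 1 Introduction

A bilevel program describes a *leader* who commits to a decision and a *follower* who then solves an optimization problem depending on that decision [9]. The leader's cost depends on both choices. We study bilevel linear programs (BLPs) without coupling constraints:

$$[\text{BLP}]:\qquad \text{“}\min_{x\in\mathbb X}\text{”}\ \ c^\top x+d_1^\top y\quad\text{subject to}\quad y\in\mathcal R(x):=\operatorname{argmax}\{d_2^\top y\mid y\in\mathbb Y(x)\},$$

where $\mathbb X:=\{x\ge0\mid A_1x\le b_1\}$ and $\mathbb Y(x):=\{y\ge0\mid A_2x+By\le b_2\}$. Throughout, the data are rational, and the sets $\mathbb X$ and $\mathbb Y(x)$, $x\in\mathbb X$, are nonempty and bounded.

If the *rational reaction set* $\mathcal R(x)$ has several elements, then the leader's cost depends on how the follower breaks ties. The *strong-weak* model [1, 7] assigns a probability $\alpha\in[0,1]$, which we call the *cooperation level*, to a favorable choice:

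$$[\alpha\text{-BLP}]:\qquad f_\alpha^\star:=\min_{x\in\mathbb X}f_\alpha(x),\qquad f_\alpha(x):=c^\top x+\alpha\min_{y\in\mathcal R(x)}d_1^\top y+(1-\alpha)\max_{y\in\mathcal R(x)}d_1^\top y .$$

The levels $\alpha=1$ and $\alpha=0$ give the *optimistic* and the *pessimistic* model, respectively. By solving α-BLP we mean finding an optimal $x$.

BLPs are strongly NP-hard [10, 11], and their decision version belongs to NP [5]. Recent work concerns restricted dimensions. Sugishita and Carvalho [17] prove hardness with a single leader's variable. Ketkov and Prokopyev [13] and Buchheim and Duer [6] study followers with few variables or constraints. In particular, with a fixed number of follower's variables the optimistic model is polynomially solvable, whereas the pessimistic model with coupling constraints is strongly NP-hard [13].

Our question is whether solving a BLP at some cooperation levels helps to solve it at another. Zare et al. [18] show that either extreme model stays NP-hard when a solution of the other is supplied. The closest earlier result is due to Lagos and Prokopyev [14, Theorem 1]: for each fixed $\alpha\in(0,1)$, α-BLP stays strongly NP-hard when optimal solutions of both extreme models are supplied.

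That theorem concerns two solutions of one instance. In its proof, the extreme models are easy because two auxiliary variables let the leader bypass an embedded 3SAT instance. Once these variables are fixed at zero, both extreme models become hard. The theorem therefore leaves room for methods that solve the extreme models repeatedly, with modified objectives or within branch-and-bound. It also does not address solutions at levels near α, or approximation. Our first *main result* covers repeated solves and nearby levels.

**Theorem 1.** *Fix rational numbers $0\le\beta_1<\beta_2\le1$. There is a class of BLPs, recognizable in polynomial time, with the following properties.*

*(a) For every fixed $\alpha\in(\beta_1,\beta_2)$, α-BLP is strongly NP-hard on this class.*

*(b) For rational $\beta\in[0,\beta_1]\cup[\beta_2,1]$, β-BLP is solvable in polynomial time on this class. This remains true if $c$ and $d_1$ are replaced by arbitrary rational vectors and arbitrary rational bounds $\underline x\le x\le\overline x$ are imposed. Here β, the vectors and the bounds are part of the input.*

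*(c) If $\beta_1=0$ and $\beta_2=1$, then in (b) the vector $d_2$ may also be replaced by an arbitrary rational vector.*

The theorem of [14] follows by taking $\beta_1=0$, $\beta_2=1$ and running the algorithm in (b) twice. Part (c) gives constraint systems over which *every* optimistic and *every* pessimistic BLP is easy, while the strong-weak model is hard for all $\alpha\in(0,1)$. This contrasts with single-level optimization over an explicit list of cost scenarios. There, the analogous Hurwicz criterion reduces to a sequence of min-max problems with modified costs [8].

The same construction shows that the set of hard levels need not have any structure.

**Corollary 1.** *For every set $H$ of rational numbers in $(0,1)$, there is a class of BLPs on which α-BLP is strongly NP-hard for each fixed $\alpha\in H$ and polynomially solvable for each fixed rational $\alpha\in[0,1]\setminus H$.*

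Our second main result determines how well α-BLP can be approximated from solutions at other levels. For $0\le\beta_1<\alpha<\beta_2\le1$, define

$$\kappa_1:=\frac{1-\alpha}{\alpha-\beta_1},\qquad \kappa_2:=\frac{1-\beta_2}{\beta_2-\alpha},\qquad \kappa:=\kappa_1+\kappa_2,\qquad \rho:=1+\frac1\kappa. \tag{1}$$

**Theorem 2.** *Fix rational numbers $0\le\beta_1<\alpha<\beta_2\le1$, and consider BLPs with $c\ge0$ and $d_1\ge0$.*

*(a) If $x^1$ and $x^2$ are optimal at levels $\beta_1$ and $\beta_2$, respectively, then $\min\{f_\alpha(x^1),f_\alpha(x^2)\}\le\rho f^\star_\alpha$.*

*(b) For every constant $\rho'\in[1,\rho)$, it is strongly NP-hard to find $x\in\mathbb X$ with $f_\alpha(x)\le\rho'f_\alpha^\star$, even if $x^1$ and $x^2$ are supplied. This holds on a class where β-BLP is polynomially solvable for all rational $\beta\in[0,\beta_1]\cup[\beta_2,1]$, with arbitrary $c$, arbitrary $d_1\ge0$ and arbitrary bounds on $x$. If $\beta_1+\beta_2=1$, then the polynomial algorithm also accepts $d_1$ with arbitrary signs.*

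In the setting of [14], where $\beta_1=0$ and $\beta_2=1$, we obtain $\rho=1/(1-\alpha)$. The pessimistic solution alone attains this ratio.

Section 2 proves Theorem 1 and Corollary 1, and Section 3 proves Theorem 2. Section 4 discusses the limits of both results.

As for notation, $[k]:=\{1,\dots,k\}$. A point *lexicographically maximizes* $(d',d'')$ over a set if it maximizes $d''^\top y$ among the maximizers of $d'^\top y$. For a rational polytope, a vertex with this property can be found in polynomial time by linear programming (LP) [16].

## 2 First main result: proof of Theorem 1

Both theorems use the **LABEL COVER** problem. An instance consists of:

- a bipartite graph with left vertices $U=[n]$, right vertices $V$ and edges $E$, in which all left vertices have the same positive degree;
- a label set $[k]$ and, for each $e\in E$, an explicitly listed map $\pi_e:[k]\to[k]$.

A labeling of $U\cup V$ *satisfies* $e=(i,j)$ if $\pi_e$ maps the label of $i$ to the label of $j$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP theorem [3] and the parallel repetition theorem [15]; see also [2, Chapter 22].

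**Fact 1.** *For every constant $\eta\in(0,1)$, it is NP-hard to distinguish instances with $\mathrm{val}=1$ from instances with $\mathrm{val}\le\eta$.*

The leader chooses a probability distribution on the labels of each vertex:

$$\mathbb X:=\Big\{x\ge0\ \Big|\ \sum_{a\in[k]}x_{p,a}=1\quad\forall p\in U\cup V\Big\}.$$

Define

$$g_0(x):=\min\Big\{1,\ \min_{e=(i,j)\in E,\ a\in[k]}\big(1-x_{i,a}+x_{j,\pi_e(a)}\big)\Big\},\qquad g_i(x):=\min_{a\in[k]}(1-x_{i,a}),\quad i\in[n].$$

Each of these functions maps $\mathbb X$ into $[0,1]$ and is the minimum of polynomially many affine functions, which we call its *pieces*. We also set

$$v(x):=1-g_0(x),\qquad s(x):=\frac1n\sum_{i=1}^ng_i(x).$$

Thus $v$ measures inconsistency along the edges, and $s$ measures how fractional $x$ is. Using the follower to impose a concave penalty such as $s$ is a standard device; see [4, 14].

Given $0\le\beta_1<\beta_2\le1$, let

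$$\tau_0:=\beta_1,\qquad\tau_1=\dots=\tau_n:=\beta_2,\qquad W:=n+1,\qquad L_i:=2W+i\quad(0\le i\le n).$$

Our class consists of the following BLPs, one for each LABEL COVER instance:

$$
\begin{aligned}
\text{“}\min_{x\in\mathbb X}\text{”}\quad&\sum_{i=0}^n y_i&&&&\text{(2a)}\\
\text{s.t.}\quad&y\in\operatorname*{argmax}_y\ \ 0&&&&\text{(2b)}\\
&\quad\text{s.t.}\ \ -L_i-(1-\tau_i)g_i(x)\le y_i\le L_i+\tau_ig_i(x),&&0\le i\le n,&&\text{(2c)}\\
&\qquad\ \ \ -W\le y_i-y_0\le W,&&1\le i\le n.&&\text{(2d)}
\end{aligned}
$$

Since $0\le\tau_i\le1$, each inequality in (2c) is equivalent to a list of linear inequalities, one per piece of $g_i$. Also, (2c) implies $y_i\ge-3W$. Translating every $y_i$ by $3W$ therefore gives nonnegative variables and changes each objective only by a constant. We work with the untranslated variables.

We call (2c) the *bounds* and (2d) the *links*. Let $P(x)$ be the polytope they define. Let $P$ be the polytope obtained by replacing every $g_i(x)$ with zero. Then $0\in P=-P$ and $P\subseteq P(x)$.

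The idea is that $f_\beta$ equals an affine function plus a linear combination of $g_0,\dots,g_n$. Minimizing such a function can be hard only if $g_0$ has a negative coefficient and some other $g_i$ has a positive one. The bounds produce this sign pattern for $\beta\in(\beta_1,\beta_2)$. The links prevent any choice of $d_1$ from producing it at other levels.

Lemmas 1 and 2 concern the functions $g_i$, and Lemma 3 describes the follower's responses. Lemma 4 then treats the easy levels, and Lemma 5 the hard ones.

**Lemma 1.** *If $\mathrm{val}=1$, then $v(x)=s(x)=0$ for some $x\in\mathbb X$. In general, $v(x)+s(x)\ge1-\mathrm{val}$ for all $x\in\mathbb X$.*

*Proof.* Let $x$ be the 0–1 vector of a labeling that satisfies all edges. Then $g_i(x)=0$ for $i\in[n]$. For each edge $e=(i,j)$, the equality $x_{i,a}=1$ implies $x_{j,\pi_e(a)}=1$, so $g_0(x)=1$.

The second claim follows by the usual randomized decoding. Given $x\in\mathbb X$, assign to $i\in U$ a label $a_i$ with $x_{i,a_i}=1-g_i(x)$. Assign to $j\in V$ the label $b$ with probability $x_{j,b}$. By the definition of $g_0$, the edge $e=(i,j)$ is satisfied with probability

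$$x_{j,\pi_e(a_i)}\ \ge\ x_{i,a_i}-v(x)\ =\ 1-g_i(x)-v(x).$$

The left degrees are equal, so the expected fraction of satisfied edges is at least $1-s(x)-v(x)$. This expectation is at most $\mathrm{val}$. ■

**Lemma 2.** *For rational data, consider the problem*

$$\min\Big\{c^\top x+\sum_{i=0}^n\lambda_ig_i(x)\ \Big|\ x\in\mathbb X,\ \underline x\le x\le\overline x\Big\}. \tag{3}$$

*It is solvable in polynomial time if*

$$\lambda_0\ge0\qquad\text{or}\qquad\lambda_i\le0\ \text{ for all } i\in[n]. \tag{4}$$

*If (4) fails, then it can be solved by at most $k^n$ LPs of polynomial size.*

*Proof.* If $\lambda_i\le0$, we can replace $g_i(x)$ by a new variable that is bounded above by every piece of $g_i$. If $\lambda_i\ge0$, then $\lambda_ig_i$ is the minimum of the pieces multiplied by $\lambda_i$. In this case we can replace $g_i$ by each piece in turn and keep the best solution found.

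Suppose that $\lambda_0\ge0$. Enumerate the $1+k|E|$ pieces of $g_0$. For each piece, the objective and the constraints separate over the blocks $(x_{p,a})_{a\in[k]}$, $p\in U\cup V$. A block with $p\in V$ requires one LP. A block with $p=i\in U$ requires one LP if $\lambda_i\le0$, and $k$ LPs otherwise. The total time is polynomial.

Suppose that $\lambda_0<0$. Enumerate all ways of choosing one piece of each $g_i$ with $\lambda_i>0$. This gives at most $k^n$ LPs, and only one LP if $\lambda_i\le0$ for all $i\in[n]$. ■

Call a vertex $\bar y$ of $P$ an *upper vertex* if $\bar y_0>0$. The next lemma is an explicit form, for our polytope, of the stability of an optimal LP basis under small changes of the right-hand side.

**Lemma 3.** *Every vertex of $P$ equals $\bar y$ or $-\bar y$ for some upper vertex $\bar y$. Given an upper vertex $\bar y$, one can compute in polynomial time 0–1 vectors $z^0,\dots,z^n$ with the following properties.*

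*(i) For each $j$, we have $\bar y-tz^j\in P$ for all sufficiently small $t>0$.*

*(ii) For $x\in\mathbb X$, let*

$$y^+(x):=\bar y+\sum_{j=0}^n\tau_jg_j(x)z^j,\qquad y^-(x):=-\bar y-\sum_{j=0}^n(1-\tau_j)g_j(x)z^j. \tag{5}$$

*If $\bar y$ lexicographically maximizes a pair $(d',d'')$ over $P$, then $y^+(x)$ does so over $P(x)$. The same holds for $-\bar y$ and $y^-(x)$.*

*Proof.* Let $\bar y$ be any vertex of $P$. We claim that either a bound on $y_0$ is active at $\bar y$, or some index $r\in[n]$ has both an active bound and an active link. Otherwise, let $z$ be the indicator vector of the set consisting of $0$ and all indices with an active link. Moving along $\pm z$ changes no active constraint, which is impossible at a vertex. This proves the claim. In the first case of the claim, we put $r:=0$.

After replacing $\bar y$ by $-\bar y$ if necessary, we have $\bar y_r=L_r$. If $r\ge1$, then $\bar y_0=L_r\pm W$, and the plus sign would violate $\bar y_0\le L_0$. Hence

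$$\bar y_0=2W\ \text{ if } r=0,\qquad \bar y_0=W+r<2W\ \text{ if } r\in[n]. \tag{6}$$

In particular, $\bar y$ is an upper vertex, which proves the first assertion. It also follows that (6) holds for every upper vertex. We record three consequences.

- No lower bound is active, because $\bar y_i\ge\bar y_0-W>0$ for all $i$.
- If $i\in[n]$ has both an active bound and an active link, then $\bar y_0=W+i$ as above, and so $i=r$.
- Every $i\in[n]$ has an active bound or link, since otherwise $y_i$ could move in both directions. Thus $\bar y$ is integral, and each inactive constraint has slack at least one.

For $0\le i\le n$, set $\sigma(i):=i$ if the upper bound on $y_i$ is active, and $\sigma(i):=r$ otherwise. By (6), $\sigma(0)=r$. By the second consequence,

$$\sigma(i)=\sigma(0)\quad\text{whenever a link of } i \text{ is active.} \tag{7}$$

Let $z^j$ be the indicator vector of $\sigma^{-1}(j)$, which may be empty. By (7), moving along $-z^j$ preserves every active link. It cannot violate an upper bound, and no lower bound is active. This proves (i).

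For (ii), write $\delta_j:=\tau_jg_j(x)\in[0,1]$, so that $y_i^+(x)=\bar y_i+\delta_{\sigma(i)}$. If the upper bound on $y_i$ is active at $\bar y$, then $y_i^+(x)=L_i+\delta_i$. If a link is active at $\bar y$, then it is active at $y^+(x)$ by (7). The left-hand side of any other constraint has the form $\pm y_i$ or $\pm(y_i-y_0)$. It changes by at most one, so the constraint still holds. Consequently, $y^+(x)\in P(x)$, and each constraint of $P$ that is active at $\bar y$ corresponds to a constraint of $P(x)$ that is active at $y^+(x)$.

It follows that, for every $y\in P(x)$, the point $\bar y+t\,(y-y^+(x))$ lies in $P$ for small $t>0$. If $y$ were lexicographically better than $y^+(x)$, then this point would be lexicographically better than $\bar y$. This proves (ii) for $y^+(x)$.

The substitution $y\mapsto-y$ preserves $P$ and exchanges $\tau_j$ with $1-\tau_j$ in (2c). The same argument with $\delta_j:=(1-\tau_j)g_j(x)$ therefore proves (ii) for $y^-(x)$. ■

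**Lemma 4.** *Consider the constraints of model (2) with arbitrary rational $c$, $d_1$, $d_2$ and rational $\beta\in[0,1]$. Suppose that either*

*(A) $d_2=0$, or*

*(B) $\beta_1=0$, $\beta_2=1$ and $\beta\in\{0,1\}$.*

*Then one can compute in polynomial time numbers $C,\lambda_0,\dots,\lambda_n$ such that*

$$f_\beta(x)=C+c^\top x+\sum_{j=0}^n\lambda_jg_j(x)\qquad\forall x\in\mathbb X. \tag{8}$$

*If $\beta\notin(\beta_1,\beta_2)$, then these numbers satisfy (4).*

*Proof.* Assume (A), so that $\mathcal R(x)=P(x)$. Compute a vertex that maximizes $d_1^\top y$ over $P$, and let $m$ be the maximum. Since $P=-P$, the opposite vertex is a minimizer with value $-m$. Let $\bar y$ be the upper vertex among the two. Take the vectors $z^j$ from Lemma 3, and put $\mu_j:=|d_1^\top z^j|$.

*Case (i): $\bar y$ is the maximizer.* Lemma 3(i) gives $d_1^\top z^j=\mu_j$. By Lemma 3(ii), applied to the pairs $(\pm d_1,0)$,

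$$\max_{y\in P(x)}d_1^\top y=m+\sum_j\mu_j\tau_jg_j(x),\qquad\min_{y\in P(x)}d_1^\top y=-m-\sum_j\mu_j(1-\tau_j)g_j(x).$$

Since $(1-\beta)\tau_j-\beta(1-\tau_j)=\tau_j-\beta$, equation (8) holds with $C=(1-2\beta)m$ and

$$\lambda_0=\mu_0(\beta_1-\beta),\qquad\lambda_j=\mu_j(\beta_2-\beta),\quad j\in[n].$$

If $\beta\le\beta_1$, then $\lambda_0\ge0$. If $\beta\ge\beta_2$, then all $\lambda_j\le0$. In both situations (4) holds.

*Case (ii): $\bar y$ is the minimizer.* Now Lemma 3(i) gives $d_1^\top z^j=-\mu_j$. The maximum over $P(x)$ is attained at $y^-(x)$ and the minimum at $y^+(x)$. The formulas of case (i) therefore hold with $\tau_j$ and $1-\tau_j$ exchanged, and

$$\lambda_0=\mu_0(1-\beta_1-\beta),\qquad\lambda_j=\mu_j(1-\beta_2-\beta),\quad j\in[n].$$

If $\lambda_0<0$, then $\beta>1-\beta_1>1-\beta_2$, so all $\lambda_j\le0$. Hence (4) holds for every β.

Now assume (B). Compute a vertex of $P$ that lexicographically maximizes $(d_2,-d_1)$ if $\beta=1$, or $(d_2,d_1)$ if $\beta=0$. By Lemma 3, either $f_\beta(x)=c^\top x+d_1^\top y^+(x)$ for all $x$, or $f_\beta(x)=c^\top x+d_1^\top y^-(x)$ for all $x$. Both expressions have the form (8). Here $\tau_0=0$ and $\tau_1=\dots=\tau_n=1$. By (5), the first expression has $\lambda_0=0$, and the second has $\lambda_1=\dots=\lambda_n=0$. Again (4) holds. ■

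**Lemma 5.** *Let $\alpha\in(\beta_1,\beta_2)$, and let $x^\star$ be optimal for the α-strong-weak version of model (2). Then $v(x^\star)=s(x^\star)=0$ if and only if $\mathrm{val}=1$.*

*Proof.* The vector of all upper bounds in (2c) satisfies the links, because its $i$-th and $0$-th entries differ by at most $i+1\le W$. The same is true for the vector of all lower bounds. These two vectors therefore maximize and minimize $\sum_iy_i$ over $P(x)$. Hence

$$f_\alpha(x)=(1-2\alpha)\sum_{i=0}^nL_i+\sum_{i=0}^n(\tau_i-\alpha)g_i(x)=C_\alpha+(\alpha-\beta_1)\,v(x)+n(\beta_2-\alpha)\,s(x),$$

where $C_\alpha:=(1-2\alpha)\sum_iL_i-(\alpha-\beta_1)$. The functions $v$ and $s$ are nonnegative, and their coefficients are positive. By Lemma 1, they have a common zero in $\mathbb X$ if and only if $\mathrm{val}=1$. When a common zero exists, the optimal solutions are exactly the common zeros. ■

*Proof of Theorem 1.* Model (2) is constructed in polynomial time. After clearing the fixed denominators of $\beta_1$ and $\beta_2$, its data are integers of magnitude $O(n)$. At least one of $\tau_i$ and $1-\tau_i$ is nonzero, so the pieces of each $g_i$ can be read from the constraints, which we list in a fixed order. Thus the class is recognizable in polynomial time.

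Part (a) follows from Fact 1 and Lemma 5. Part (b) follows from Lemma 4 under (A) and Lemma 2. Part (c) follows from Lemma 4 under (B) and Lemma 2. ■

*Proof of Corollary 1.* For each $\alpha=p/q\in H$ in lowest terms and each LABEL COVER instance, include model (2) with

$$\beta_1=\alpha-\frac1{qnk},\qquad\beta_2=\alpha+\frac1{qnk}.$$

These levels lie in $[0,1]$. For fixed $\alpha\in H$, the corresponding instances have polynomially bounded integer data after scaling by $qnk$. Fact 1 and Lemma 5 give strong NP-hardness.

Now fix a rational $\beta=p'/q'\in[0,1]\setminus H$, and take any instance of the class, built from some $\alpha=p/q$. Its levels $\beta_1,\beta_2$ can be read from the constraints, and the algorithms of Lemmas 2 and 4 remain polynomial when these levels are part of the input. By Lemma 4, β-BLP has the form (3).

Since $\beta\ne\alpha$, we have $|\beta-\alpha|\ge1/(qq')$. If $nk\ge q'$, then $\beta\notin(\beta_1,\beta_2)$, so (4) holds. If $nk<q'$, then $k^n$ is bounded by a constant depending only on β. In both cases Lemma 2 solves the problem in polynomial time. ■

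## 3 Second main result: proof of Theorem 2

Lemma 6 gives the approximation guarantee, and Lemma 7 gives the matching instances. For $\beta_1=0$ and $\beta_2=1$, Lemma 6 is the bilevel counterpart of an observation of Kasperski and Zieliński [12], who approximate the Hurwicz criterion by a min-max solution.

**Lemma 6.** *Let $c\ge0$ and $d_1\ge0$, and let $x^1$ and $x^2$ be optimal at levels $\beta_1$ and $\beta_2$. Then*

$$\kappa_1f_\alpha(x^1)+\kappa_2f_\alpha(x^2)\le(\kappa+1)f_\alpha^\star.$$

*Proof.* Put $\Delta(x):=f_0(x)-f_1(x)\ge0$, so that $f_\beta=f_1+(1-\beta)\Delta$ for all β. Let $x^\star$ be optimal at level α. Then

$$f_\alpha(x^1)\le f_{\beta_1}(x^1)\le f_{\beta_1}(x^\star)=f_\alpha^\star+(\alpha-\beta_1)\Delta(x^\star).$$

Multiplying by $\kappa_1$ gives

$$\kappa_1f_\alpha(x^1)\le\kappa_1f_\alpha^\star+(1-\alpha)\Delta(x^\star). \tag{9}$$

The leader's costs and all variables are nonnegative, so $f_1\ge0$. Therefore $(1-\alpha)f_{\beta_2}-(1-\beta_2)f_\alpha=(\beta_2-\alpha)f_1\ge0$, and

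$$(1-\beta_2)f_\alpha(x^2)\le(1-\alpha)f_{\beta_2}(x^2)\le(1-\alpha)f_{\beta_2}(x^\star)=(1-\alpha)\big(f_\alpha^\star-(\beta_2-\alpha)\Delta(x^\star)\big).$$

Divide by $\beta_2-\alpha$ and use $(1-\alpha)/(\beta_2-\alpha)=\kappa_2+1$ to obtain

$$\kappa_2f_\alpha(x^2)\le(\kappa_2+1)f_\alpha^\star-(1-\alpha)\Delta(x^\star). \tag{10}$$

Adding (9) and (10) proves the lemma. ■

The constants $L_i$ make the relative gap in model (2) small. For the lower bound we keep $\mathbb X$, $g_i$ and $\tau_i$, and use a follower whose feasible set is a box:

$$
\begin{aligned}
\text{“}\min_{x\in\mathbb X}\text{”}\quad&\frac{y_0}{\alpha-\beta_1}+\frac1{n(\beta_2-\alpha)}\sum_{i=1}^ny_i&&\text{(11a)}\\
\text{s.t.}\quad&y\in\operatorname*{argmax}_y\ \ 0&&\text{(11b)}\\
&\quad\text{s.t.}\ \ (1-\tau_i)(1-g_i(x))\le y_i\le1-\tau_i+\tau_ig_i(x),\quad0\le i\le n.&&\text{(11c)}
\end{aligned}
$$

As before, (11c) is a linear system of polynomial size. Each of its intervals contains $1-\tau_i$ and lies in $[0,1]$. Thus (11) is a BLP with $c=0$ and $d_1\ge0$.

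**Lemma 7.** *Model (11) satisfies $f_\alpha(x)=\kappa+v(x)+s(x)$ for all $x\in\mathbb X$. Over its constraints, with $d_2=0$, β-BLP is polynomially solvable in all cases listed in Theorem 2(b).*

*Proof.* Take arbitrary $c$ and $d_1=(w_0,\dots,w_n)^\top$. Since $\mathcal R(x)$ is a box, the coordinates contribute to $f_\beta$ separately. Evaluating at the endpoints in (11c), we find that coordinate $i$ contributes $w_i(1-\tau_i)+\lambda_ig_i(x)$, where

$$\lambda_i=\begin{cases}w_i(\tau_i-\beta),&w_i\ge0,\\ |w_i|(1-\tau_i-\beta),&w_i<0.\end{cases} \tag{12}$$

Suppose that $d_1\ge0$ or $\beta_1+\beta_2=1$. Then each $\lambda_i$ is a nonnegative multiple of $\beta_1-\beta$ or of $\beta_2-\beta$. Hence all $\lambda_i\ge0$ if $\beta\le\beta_1$, and all $\lambda_i\le0$ if $\beta\ge\beta_2$. Condition (4) holds, and Lemma 2 proves the second claim.

For the objective (11a) and $\beta=\alpha$, formula (12) gives $\lambda_0=-1$ and $\lambda_i=1/n$ for $i\in[n]$. Thus

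$$f_\alpha(x)=\frac{1-\beta_1}{\alpha-\beta_1}-g_0(x)+\frac{1-\beta_2}{\beta_2-\alpha}+s(x)=\kappa_1+v(x)+\kappa_2+s(x).\qquad■$$

*Proof of Theorem 2.* We have $\kappa_1>0$ and $\kappa_2\ge0$. Part (a) follows by dividing the inequality of Lemma 6 by κ. If $\beta_2=1$, then $\kappa_2=0$, so $x^1$ alone attains the ratio.

For part (b), fix $\rho'\in[1,\rho)$. Since $\rho\kappa=\kappa+1$, there is a rational $\eta\in(0,1)$ with $\rho'\kappa<\kappa+1-\eta$. Construct model (11) from an instance in Fact 1. By Lemma 7, the reduction can compute $x^1$ and $x^2$ in polynomial time. Suppose that $x\in\mathbb X$ satisfies $f_\alpha(x)\le\rho'f_\alpha^\star$. Lemmas 1 and 7 give the following.

- If $\mathrm{val}=1$, then $f_\alpha^\star=\kappa$, and so $f_\alpha(x)<\kappa+1-\eta$.
- If $\mathrm{val}\le\eta$, then $f_\alpha(x)\ge\kappa+1-\eta$.

Evaluating $f_\alpha(x)$ therefore distinguishes the two cases. Clearing denominators does not affect approximation ratios and gives integer data of magnitude $O(n)$. Hence the problem is strongly NP-hard. The remaining claims are in Lemma 7. ■

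## 4 Concluding remarks

Three restrictions in our theorems cannot be removed.

First, the supplied solutions must belong to levels separated from α. The set $\mathbb X$ has a finite subdivision into polytopes on which both $f_0$ and $f_1$ are affine. Hence $\beta\mapsto f^\star_\beta$ is the minimum of finitely many affine functions. A decision that is optimal at an interior point of one linear segment of this function is optimal on the whole closed segment. For each instance, therefore, a solution at any level $\beta\ne\alpha$ sufficiently close to α also solves α-BLP. Theorem 2 quantifies the value of proximity: for the levels $\alpha\pm\delta$, the ratio is $\rho=1+\delta/(2(1-\alpha)-\delta)$.

Second, unless P = NP, no class can satisfy Theorem 1 if part (b) also permits adding arbitrary leader's variables and linear constraints. By [17, Lemma 6], one can compute a weight $K$ of polynomial encoding size, independent of $x$, such that the minimizers of $(d_1-Kd_2)^\top y$ over $\mathbb Y(x)$ are exactly the optimistic responses. Take $\beta<\alpha$ and $\theta:=(1-\alpha)/(1-\beta)$, so that $f_\alpha=\theta f_\beta+(1-\theta)f_1$. Give the leader additional variables $y'\in\mathbb Y(x)$ and the objective

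$$c^\top x+(1-\theta)(d_1-Kd_2)^\top y'+\big(\theta d_1+(1-\theta)Kd_2\big)^\top y.$$

Since $d_2^\top y$ is constant on $\mathcal R(x)$, minimizing the β-strong-weak value of this objective over $y'$ gives $f_\alpha(x)$. One such enlarged β-BLP therefore solves α-BLP.

Third, Theorem 2(a) needs a sign assumption. Since $\sum_ax_{1,a}=1$ on $\mathbb X$, a suitable $c$ subtracts κ from the objective of model (11). The optimal value is then zero if $\mathrm{val}=1$ and positive otherwise. Thus, for costs of arbitrary sign, no finite ratio is achievable in polynomial time unless P = NP, even with $x^1$ and $x^2$ supplied.

We leave two questions open. Does Theorem 1(c) hold, for a suitable class, on intervals other than $(0,1)$? Does Theorem 2(b) extend to vectors $d_1$ of arbitrary sign when $\beta_1+\beta_2\ne1$?
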